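# Tilting by Pass Probability Buys Only a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

The decoder that maximizes pass@$k$ under entropy and cross-entropy budgets tilts the model by a free energy. Practical decoders put something else in the exponent: the probability that the current prefix will eventually pass. The two quantities are known to differ. We determine what the substitution costs.

Let $u$ be the base pass rate, and let $K\ge\log(1/u)$ be a KL budget, which is enough for the optimal decoder to pass every time. With exact pass probabilities and the best tilt, the worst-case pass rate for small $Ku$ is $(1+o(1))\sqrt{e^{\gamma_E}Ku}$, where $\gamma_E$ is Euler's constant. Choosing the temperature and tilt separately at every prefix gains at most a factor of two. On every verifier whose pass probability moves in small steps, including count thresholds, the best constant tilt gives $(2+o(1))\sqrt{Ku}$. A decoder that tilts by its own pass probability obeys a second square-root law, $(1+o(1))\sqrt{2Ku\log(K/u)}$. Finally, $j$ rounds of refitting give order $K^{j/(j+1)}u^{1/(j+1)}$, and no choice of nonnegative tilts does better.

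## 1 Introduction

A language model that solves a task with probability $u$ needs about $1/u$ samples to produce a solution. A decoder that knows which prefixes are promising should need far fewer. Papagiannis, Grama and Szpankowski (2026), henceforth PGS, formalize this goal with a floor on per-token entropy and a ceiling on per-token cross-entropy against the base model $p$:

$$
\max_q\ \mathrm{pass@}k(q)\quad\text{s.t.}\quad \bar H(q)\ge\beta,\qquad \mathrm{CE}(q)\le\gamma. \tag{PE}
$$

Their solution is the tilted temperature $q^\star\propto(pe^{\eta V})^{1/T}$, where $V$ is a free energy of the continuations.

Their deployed decoder, TMAD-Gated, keeps this formula but replaces $V$ by a learned estimate of $S$, the probability that a rollout from the prefix passes. PGS point out that $S$ is only a proxy, and they close by proposing better estimation of the potential as the way to approach the optimum. We ask how far one can get while the estimated quantity remains a pass probability. We give the decoder that probability exactly and tune its parameters for each instance.

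The result is a square root. With a budget at which the optimum needs one sample, the proxy can need order $(Ku)^{-1/2}$ samples. Where $S$ is about $u$, a tilt must be about $1/u$ to have any effect. Where $S$ is of order one, the same tilt pays large amounts of divergence for small gains.

**Contributions.** We prove four sets of results.

(i) *The exact worst-case pass curve (Section 3.1).* For every tilt and base pass rate, we find the smallest possible pass rate. It is given by an exponential integral and does not depend on the horizon or vocabulary.

(ii) *A square-root law with a sharp constant (Section 3.2).* We determine the worst-case pass rate under a KL budget. Arbitrary prefix-dependent temperatures and tilts improve it by at most a factor of two. We also find the limiting tradeoff for all verifiers with small increments.

(iii) *A second law for self-consistent scores (Section 3.3).* PGS warn against folding the potential and the pass probability into one recursion. We find the worst-case pass rate of that recursion, again with a sharp constant.

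(iv) *One more root per round (Section 3.4).* With $j$ rounds of fitting, the optimal exponent of $u$ is $1/(j+1)$. The impossibility half allows unbounded tilts and training policies that ignore the budget.

**Related work.** Exponential tilting by the base model's expected reward is the rule behind controlled decoding (Mudgal et al., 2024) and value augmented sampling (Han et al., 2024). The closest result we know is due to Zhou et al. (2025). They give small examples in which this rule earns less reward, or spends more KL, than the regularized optimum. We obtain matching worst-case bounds at equal budget, after optimizing the tilt.

For a binary verifier, the correct rule multiplies by an affine function of $S$ instead of exponentiating it. This is known (Yang and Klein, 2021; Zhou et al., 2025); see Dymetman (2026) for the resulting family of laws. Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026) study the correct target with inexact values. Our values are exact, and the loss comes from the rule.

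The self-consistent recursion is the Boltzmann softmax backup (Asadi and Littman, 2017), a one-player quantal response equilibrium (McKelvey and Palfrey, 1998). Our multi-round scheme is the natural policy gradient update (Agarwal et al., 2021). Block et al. (2026) also study iterated tilting at inference time. Our two martingale inequalities are proved by Burkholder's special-function method (Osękowski, 2012).

## 2 Problem Formulation

An *instance* consists of a finite alphabet $\mathcal W$, a horizon $n$, a full-support model $p$ on $\mathcal W^n$, and a verifier $U:\mathcal W^n\to\{0,1\}$. For a policy $q$ and prefix $h$, write

$$
S_q(h)=q(U=1\mid h),\qquad u_q=q(U=1),\qquad D(q)=\mathrm{KL}(q\|p),
$$

and put $S=S_p$. Since $\mathrm{pass@}k(q)=1-(1-u_q)^k$, it suffices to study $u_q$. We call $q$ *feasible* if $D(q)\le K$.

The best feasible policy has the form $q\propto pe^{\eta U}$, or is its limit as $\eta\to\infty$. Its conditionals are

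$$
q(w\mid h)\propto p(w\mid h)e^{\eta V(hw)}=p(w\mid h)\bigl(1+(e^\eta-1)S(hw)\bigr). \tag{1}
$$

If $K\ge\log(1/u_p)$, then $p(\cdot\mid U=1)$ is feasible and the optimal pass rate is one.

We compare this optimum with four classes of decoders.

- **base:** $q^\eta(w\mid h)\propto p(w\mid h)e^{\eta S(hw)}$, for a constant $\eta\ge0$.
- **adapt:** $q(w\mid h)\propto\bigl(p(w\mid h)e^{\eta(h)S(hw)}\bigr)^{1/T(h)}$, for arbitrary $\eta(h)\in\mathbb R$ and $T(h)>0$.
- **self:** $q(w\mid h)\propto p(w\mid h)e^{\eta S_q(hw)}$, for a constant $\eta\ge0$. Backward induction determines $q$ uniquely and continuously in $\eta$.
- **$j$ rounds:** the last policy in a sequence $q_0=p,q_1,\dots,q_j$, where

$$
q_i(w\mid h)\propto p(w\mid h)\exp\Bigl(\sum_{l<i}\eta_{il}S_{q_l}(hw)\Bigr),\qquad \eta_{il}\ge0. \tag{2}
$$

The worst-case value of a class $\mathcal C$ is

$$
\mathrm{Val}_{\mathcal C}(u,K)=\inf_{\text{instances with }u_p\ge u}\ \sup\{u_q:q\in\mathcal C,\ D(q)\le K\}.
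$$

Unless stated otherwise, asymptotic statements refer to the regime

$$
u\to0,\qquad K\ge\log(1/u),\qquad Ku\log^3(1/u)\to0. \tag{R}
$$

Put $c_E=e^{\gamma_E}=1.781\ldots$ and $\mathrm{Ein}(x)=\int_0^x(1-e^{-t})\,dt/t$. We use $\mathrm{Ein}(x)\le x$ and the classical identity

$$
\mathrm{Ein}(x)=\log x+\gamma_E+\int_x^\infty e^{-t}\,\frac{dt}{t}. \tag{3}
$$

**Remark 1 (Relation to (PE)).** We have $D(q)=n(\mathrm{CE}(q)-\bar H(q))$, so the constraints of (PE) imply feasibility with $K=n(\gamma-\beta)$. Our guarantees hold for every $p$ and concern this KL budget.

All our hard instances have uniform $p$. Feasibility is then equivalent to the constraints of (PE) with $\gamma=\log|\mathcal W|$ and $\beta=\gamma-K/n$. A decoding temperature only rescales the tilt, and untilted rollouts have the same law at every temperature. The impossibility results therefore apply to (PE) itself, with the temperature tuned.

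## 3 Main Results

Sections 3.1 and 3.2 treat scores computed from base rollouts. Section 3.3 treats scores computed from the decoder's own rollouts, and Section 3.4 treats repeated fitting.

### 3.1 The Worst-Case Pass Curve

Define $\varphi_\eta(0)=0$ and, for $0<s\le1$,

$$
\varphi_\eta(s)=\exp\Bigl(-\int_s^1e^{-\eta t}\,\frac{dt}{t}\Bigr)=s\,e^{\mathrm{Ein}(\eta)-\mathrm{Ein}(\eta s)}.
$$

**Theorem 1 (Pass curve. Proof in Appendix B).** *For every instance, every $\eta\ge0$ and every sequence $x$,*

$$
u_{q^\eta}\ge\varphi_\eta(u_p),\qquad q^\eta(x)\le p(x)e^{\eta(U(x)-u_p)}.
$$

*In particular, $D(q^\eta)\le\eta u_{q^\eta}$. For $0<u<1$, the infimum of $u_{q^\eta}$ over instances with $u_p\ge u$ is exactly $\varphi_\eta(u)$.*

The extremal verifier is a long conjunction in which each token has a small chance of being a fatal error. From (3), and from $(1-e^{-t})/t\ge1/(1+t)$, we get

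$$
\varphi_\eta(u)\ge c_E\,\eta u\,e^{-\eta u},\qquad \varphi_\eta(u)\ge\frac{(1+\eta)u}{1+\eta u}. \tag{4}
$$

Thus a tilt $\eta$ multiplies the odds of passing by at least $1+\eta$, and it costs at most $\eta$ nats per success. Both orders can be attained on one instance.

### 3.2 The Square-Root Law

**Theorem 2 (Base rollouts. Proof in Appendix C).** *In regime (R),*

$$
\text{(i)}\quad \mathrm{Val}_{\rm base}(u,K)=(1+o(1))\sqrt{c_EKu},
$$

$$
\text{(ii)}\quad \mathrm{Val}_{\rm base}(u,K)\le\mathrm{Val}_{\rm adapt}(u,K)\le(2+o(1))\sqrt{c_EKu}.
$$

**Remark 2 (Gates and schedules).** Part (ii) covers every confidence gate, block schedule and rule for selecting $(T,\eta)$ locally. It includes TMAD-Gated with an exact score and no nucleus truncation. It also includes the natural rescaling $\eta(h)\propto1/S(h)$.

The instances behind Theorem 2 use very large alphabets. For constant tilts, the square root also appears on ordinary binary instances. Let $\Delta_t=S(w^t)-S(w^{t-1})$, and define

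$$
\psi_\eta(s)=\frac{1-e^{-2\eta s}}{1-e^{-2\eta}},\qquad \psi_0(s)=s.
$$

**Theorem 3 (Small increments. Proof in Appendix D).** *Fix $u\in(0,1)$ and $K>0$. Consider any sequence of instances with $u_p\to u$ and $\sum_t\mathbb E_p|\Delta_t|^3\to0$. The best feasible pass rate in the class base converges to $\psi_\eta(u)$, where $\eta$ is the unique positive solution of*

$$
\tfrac{\eta}{2}\bigl(\psi_\eta(u)-u\bigr)=K.
$$

*In regime (R), this limit is $(2+o(1))\sqrt{Ku}$. The hypothesis holds for uniform bits and $U=\mathbf 1\{\sum_tw_t\ge M_n\}$, with $n\to\infty$ and $M_n$ chosen so that $u_p\to u$.*

These verifiers belong to the count-threshold benchmarks of PGS. At $u=10^{-6}$ and $K=14$, the optimal decoder passes with probability one. The best constant tilt of the exact pass probability achieves about $0.75\%$ in the long-horizon limit.

### 3.3 Self-Consistent Scores

One might blame the loss on the mismatch between the rollout policy and the deployed policy. The class self removes this mismatch. It is the folded recursion that PGS discuss in their appendix on the optimal value.

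**Theorem 4 (Own rollouts. Proof in Appendix E).** *In regime (R),*

$$
\mathrm{Val}_{\rm self}(u,K)=(1+o(1))\sqrt{2Ku\log(K/u)}.
$$

The square root now has a different cause. A tilt $\eta$ multiplies a small pass rate by at least about $e^\eta$. But the score does not record how much steering a continuation will need, and the decoder can enter routes costing about $e^\eta/\eta$ nats. Gain and cost both become exponential in $\eta$, so their tradeoff barely changes.

### 3.4 Repeated Fitting

In (2), only $q_j$ must be feasible. Each round may retain, rescale or discard any earlier score.

**Theorem 5 ($j$ rounds. Proof in Appendix F).** *Let $0<u\le1/e$, $K\ge\log(1/u)$ and $j\ge1$. Put $v_j=K^{j/(j+1)}u^{1/(j+1)}$. Then*

$$
\frac{v_j}{j+v_j}\le\mathrm{Val}_{j\text{ rounds}}(u,K)\le50\,v_j.
$$

**Corollary 1 (Number of rounds).** *For small $u$ and $\log^2(1/u)\le K\le1/u$, the number of rounds needed to guarantee pass rate $1/2$ is $\Theta(\log(1/u)/\log K)$.*

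*Proof.* The condition $50v_j\ge1/2$ forces $j\ge\log(1/(100u))/\log(100K)$. Conversely, take $j=\lceil2\log(1/u)/\log K\rceil+1$. Then $j\le\sqrt K$, so $v_j^{\,j+1}=K^ju\ge K^{(j+1)/2}\ge j^{j+1}$. Hence $v_j\ge j$. ∎

**Concluding Remarks and Discussion.** More accurate pass probabilities cannot close the gap to the optimum while they are placed directly in the exponent. For binary verifiers at $T=1$, the remedy is the known transform (1). Our results show that it can be worth a factor of order $(Ku)^{-1/2}$ in sample budget. Three questions remain open: the exact constant in Theorem 2(ii), the factor $j$ between the bounds of Theorem 5, and the effect of negative coefficients in (2).

# Appendix

## A Tools for the Hard Instances

We describe an instance by a finite tree with rational branch probabilities and leaves marked pass or fail. To realize it with uniform $p$, take $|\mathcal W|$ to be a common denominator and give each branch its share of the tokens. Pad short paths with tokens that the verifier ignores. Tokens in one branch have identical subtrees, so they receive the same score in each of our classes.

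**Lemma 1 (Rare events).** *If $q$ is feasible and $p(A)\le e^{-\theta}$ with $\theta>0$, then $q(A)\le(K+\log2)/\theta$.*

*Proof.* Data processing gives $D(q)\ge q(A)\log(1/p(A))-\log2$. ∎

A *$\kappa$-chain* is a sequence of steps. Under $p$, each step is survived with probability $e^{-\kappa}$, and otherwise the path dies. A dead path fails unless we say otherwise.

**Lemma 2 (Chains).** *If a decoder raises the log-odds of surviving a step by at most $x\ge0$, it survives that step with probability at most $\exp(-\kappa e^{-x})$. Moreover, for $\Lambda\ge0$,*

$$
\prod_{r=0}^{m-1}\exp\bigl(-\kappa\exp(-\Lambda e^{-r\kappa})\bigr)\le e^{-m\kappa}\,e^{\kappa+\mathrm{Ein}(\Lambda)}. \tag{5}
$$

*Proof.* Put $\delta=1-e^{-\kappa}$ and $y=1-e^{-x}$. The survival probability is at most $(1-\delta)/(1-\delta y)$. Since $(1-\delta)^y\le1-\delta y$, this is at most $(1-\delta)^{1-y}$, which is the first claim.

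The function $f(t)=1-\exp(-\Lambda e^{-t})$ is nonincreasing and at most one. Hence $\kappa\sum_{r\ge0}f(r\kappa)\le\kappa+\int_0^\infty f=\kappa+\mathrm{Ein}(\Lambda)$, which gives (5). ∎

## B Proof of Theorem 1

Write $\varphi=\varphi_\eta$.

**Step 1: A tangent inequality.** We claim that for $s\in(0,1]$ and $t\in[0,1]$,

$$
e^{\eta t}\bigl(\varphi(t)-\varphi(s)\bigr)\ge\frac{\varphi(s)}{s}(t-s). \tag{6}
$$

Equality holds at $t=0$. For fixed $t>0$, (6) says that

$$
g(s)=\varphi(s)\bigl(1+e^{-\eta t}(t/s-1)\bigr)
$$

is maximized at $s=t$. Differentiation gives

$$
s\,(\log g)'(s)=\frac1{e^{\eta s}}-\frac1{1+(e^{\eta t}-1)s/t}.
$$

By convexity of the exponential, this is nonnegative for $s\le t$ and nonpositive for $s\ge t$. This proves (6).

**Step 2: A submartingale.** Apply (6) with $s=S(h)$ and $t=S(hw)$, and average over $w\sim p(\cdot\mid h)$. The right side has mean zero. Dividing by the normalizer of $q^\eta$ gives

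$$
\sum_wq^\eta(w\mid h)\varphi(S(hw))\ge\varphi(S(h)).
$$

This also holds when $S(h)=0$. Since $\varphi(U)=U$, we obtain $u_{q^\eta}\ge\varphi(u_p)$.

**Step 3: The likelihood ratio.** By Jensen's inequality, the normalizer at $h$ is at least $e^{\eta S(h)}$. Thus

$$
q^\eta(w\mid h)\le p(w\mid h)e^{\eta(S(hw)-S(h))}.
$$

Multiplying along the sequence proves the second inequality.

**Step 4: Tightness.** Take a $\kappa$-chain of length $m=\lfloor\log(1/u)/\kappa\rfloor$ that ends in a pass. Then $u_p\ge u$ and

$$
-\log u_{q^\eta}=\sum_{r=0}^{m-1}\log\Bigl(1+(e^\kappa-1)\exp(-\eta e^{-r\kappa})\Bigr).
$$

As $\kappa\to0$, this tends to $\int_0^{\log(1/u)}\exp(-\eta e^{-y})\,dy=-\log\varphi(u)$. Since $\varphi$ is increasing, the infimum is $\varphi(u)$. ∎

## C Proof of Theorem 2

**The guarantee.** Put $\eta_*=\sqrt{K/(c_Eu)}$, so that $\eta_*u\to0$. If $q^{\eta_*}$ is feasible, (4) gives pass rate at least $(1-o(1))\sqrt{c_EKu}$. Otherwise, continuity gives an $\eta<\eta_*$ with $D(q^\eta)=K$. Then Theorem 1 gives $u_{q^\eta}\ge K/\eta\ge\sqrt{c_EKu}$.

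**Parameters of the hard instances.** Choose $\theta\sim\eta_*$ and $\kappa\sim\sigma\sim1/\log(1/u)$, with $\epsilon=e^{-\theta}$, $e^{-\kappa}$ and $\sigma$ rational. Then

$$
\sigma\theta\to\infty,\qquad c_E\theta u\sim K/\theta\sim\sqrt{c_EKu}.
$$

Let $m$ be the largest integer with $\sigma e^{-m\kappa}\ge u$. Thus $e^{-m\kappa}\sim u/\sigma$, $m=O(\log^2(1/u))$ and $m\epsilon=o(u)$. By (3), whenever $\Lambda\sim\sigma\theta$, the right side of (5) equals

$$
(1+o(1))\,c_E\theta u. \tag{7}
$$

A *shortcut* is a branch of probability $\epsilon$ that passes with certainty.

**Constant tilts.** The instance is a $\kappa$-chain of length $m$ followed by a fork. One branch of the fork is a shortcut. The other leads to a last token that passes with probability $\sigma$. The value of $S$ at the fork is $\sigma'=\epsilon+(1-\epsilon)\sigma\sim\sigma$, and $u_p\ge u$.

Put $\eta_0=(\theta+\log\theta)/(1-\sigma)\sim\theta$.

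If $\eta\le\eta_0$, the step after which $r$ steps remain has its log-odds raised by at most $\eta_0\sigma'e^{-r\kappa}$. Lemma 2 bounds the pass rate by (7).

If $\eta>\eta_0$, the odds of taking the shortcut at the fork are at least $\epsilon e^{\eta(1-\sigma)}\ge\theta$. For feasible $q^\eta$, Lemma 1 gives

$$
u_{q^\eta}\le(1+1/\theta)\,q^\eta(\text{shortcut})\le(1+o(1))K/\theta.
$$

This proves (i).

**Prefix-dependent tilts.** Now offer a shortcut at every step. Each of the $m$ steps has three branches, shortcut, survival and death, with respective probabilities

$$
\epsilon,\qquad(1-\epsilon)e^{-\kappa},\qquad(1-\epsilon)(1-e^{-\kappa}).
$$

A path that survives all steps reaches a last token that passes with probability $\sigma$. Again $u_p\ge u$. At a live node with $r$ steps remaining, the value of $S$ is

$$
z_r\le\sigma e^{-r\kappa}+m\epsilon\le(1+m\epsilon/u)\,\sigma e^{-r\kappa}\le2\sigma.
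$$

Put

$$
\eta_0=\frac{\theta+\log(1/u)}{1-2\sigma}\sim\theta,\qquad \Lambda=(1+m\epsilon/u)\,\sigma\eta_0.
$$

Consider a step whose live child has value $z_r$, and let $\eta=\eta(h)/T(h)$ be the effective tilt there.

- If $\eta\le\eta_0$, condition on not taking the shortcut. This can only increase the survival probability, and Lemma 2 bounds the result by $\exp(-\kappa\exp(-\Lambda e^{-r\kappa}))$.
- If $\eta>\eta_0$, compare survival with the shortcut. The survival probability is at most $\epsilon^{-1}e^{-\eta(1-z_r)}\le u\le e^{-\kappa}$, so the same bound holds.

Whatever tilts are used, the probability of surviving all $m$ steps is therefore at most (7). Every other passing path takes a shortcut. This event has base probability at most $m\epsilon$, so Lemma 1 bounds its probability under a feasible decoder by $(1+o(1))K/\theta$. Adding the two bounds proves (ii). ∎

## D Proof of Theorem 3

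At a prefix, let $\sigma_t^2$ and $\nu_t$ be the conditional second and third absolute moments of $\Delta_t$ under $p$. Let $d_t(\eta)$ be the divergence between the next-token laws of $q^\eta$ and $p$. By hypothesis, $\tau=\mathbb E_p\sum_t\nu_t\to0$.

**Bounded tilts.** Fix $H$. Since $|\Delta_t|\le1$ and $\sigma_t^4\le\nu_t$, Taylor expansion gives the following conditional estimates, uniformly for $\eta\in[0,H]$:

$$
\mathbb E_{q^\eta}\Delta_t=\eta\sigma_t^2+O_H(\nu_t),\qquad
\mathbb E_{q^\eta}\Delta_t^2=\sigma_t^2+O_H(\nu_t),
$$

$$
\mathbb E_{q^\eta}|\Delta_t|^3=O_H(\nu_t),\qquad
d_t(\eta)=\tfrac12\eta^2\sigma_t^2+O_H(\nu_t).
$$

Because $\psi_\eta''=-2\eta\psi_\eta'$, the conditional drift of $\psi_\eta(S)$ is $O_H(\nu_t)$. Also $d_t(\eta)=\frac\eta2\mathbb E_{q^\eta}\Delta_t+O_H(\nu_t)$. Sum over $t$ and use $q^\eta\le e^Hp$ to obtain

$$
u_{q^\eta}=\psi_\eta(u_p)+O_H(\tau),\qquad D(q^\eta)=\tfrac\eta2(u_{q^\eta}-u_p)+O_H(\tau). \tag{8}
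$$

**Large tilts are infeasible.** Put $Q=\sum_t\sigma_t^2$. The derivative of $d_t(\eta)$ is $\eta$ times a variance, so $d_t$ is nondecreasing. For $\eta\ge H$, we therefore have along every path

$$
\sum_td_t(\eta)\ge\tfrac12H^2Q-C_H\sum_t\nu_t.
$$

Stop the $p$-martingale $S$ just before its accumulated conditional variance exceeds $a$. The stopped martingale has variance at most $a$, and on $\{Q\le a\}$ it ends in $\{0,1\}$. Chebyshev's inequality gives

$$
p(Q\le a)\le\frac{a}{\min(u_p,1-u_p)^2}.
$$

Choose $a>0$ small, depending only on $u$ and $K$. For every fixed $H$, the event $\{Q\le a\}\cup\{C_H\sum_t\nu_t>1\}$ eventually has base probability at most $e^{-2(K+\log2)}$. By Lemma 1, a feasible decoder avoids it with probability at least $1/2$.

A feasible $q^\eta$ with $\eta\ge H$ would thus satisfy $K\ge\frac12(\frac12H^2a-1)$. This is false for large $H$.

**The limit.** The function $\psi_\eta$ is the distribution function of the density proportional to $e^{-2\eta s}$ on $[0,1]$. Hence $\psi_\eta(u)$ is continuous and strictly increasing in $\eta$, and $\frac\eta2(\psi_\eta(u)-u)$ increases from $0$ to $\infty$. The stated limit follows from (8). In regime (R), the solution satisfies $\eta\sim\sqrt{K/u}$ and $\psi_\eta(u)\sim2\eta u$.

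**Count thresholds.** Here

$$
|\Delta_t|=\tfrac12\Pr\Bigl(\mathrm{Bin}(n-t,\tfrac12)=M_n-1-\sum_{i<t}w_i\Bigr)=O\bigl((n-t+1)^{-1/2}\bigr).
$$

Averaging over the prefix gives $\mathbb E_p|\Delta_t|=\frac12\Pr(\mathrm{Bin}(n-1,\frac12)=M_n-1)=O(n^{-1/2})$. Therefore $\tau=O(n^{-1/2}\log n)$. ∎

## E Proof of Theorem 4

Let $q$ be the self-consistent policy with tilt $\eta>0$. Write $v=u_q$ and $X(h)=\eta S_q(h)$. Under $q$, the process $X$ is a martingale in $[0,\eta]$. Put $v_*=\sqrt{2Ku\log(K/u)}$.

**Step 1: The likelihood ratio.** Define

$$
c(h)=\log\sum_wq(w\mid h)e^{X(h)-X(hw)}\ge0,
$$

and let $A(x)$ be the sum of $c(h)$ over the proper prefixes of $x$. Since $p(w\mid h)\propto q(w\mid h)e^{-X(hw)}$, we have

$$
\log\frac{q(x)}{p(x)}=\eta(U(x)-v)+A(x).
$$

It follows that

$$
D(q)=\mathbb E_qA,\qquad u_pe^{\eta(1-v)}=\mathbb E_q[Ue^{-A}]\le v. \tag{9}
$$

**Step 2: The remaining cost.** Define

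$$
G(x)=x\int_x^\eta\frac{e^t-1-t}{t^2}\,dt,\qquad B(\eta)=\eta\int_0^\eta\frac{e^t-1-t}{t^2}\,dt.
$$

Then $G(0)=G(\eta)=0$ and $G(x)\le B(\eta)x/\eta$. As $\eta\to\infty$, $B(\eta)\sim e^\eta/\eta$. Also $-G''=g$, where $g(t)=(e^t-1)/t$ is increasing on $\mathbb R$. For $x,y\in[0,\eta]$, in either order,

$$
\begin{aligned}
G(x)+G'(x)(y-x)-G(y)&=\int_y^x(t-y)g(t)\,dt\\
&\ge\int_y^x(t-y)g(t-y)\,dt\\
&=e^{x-y}-1-(x-y).
\end{aligned}
$$

Set $x=X(h)$ and $y=X(hw)$, average under $q$, and use $\log z\le z-1$. This gives

$$
c(h)\le G(X(h))-\mathbb E_q[G(X(hw))\mid h].
$$

The expected sum of $c$ from $h$ onward is therefore at most $B(\eta)S_q(h)$.

**Step 3: Cheap and expensive successes.** Fix $M>0$. Stop at the first prefix where the running sum of $c$, including the current term, exceeds $M$. Such a prefix exists exactly when $A>M$, and the earlier terms sum to at most $M$. Step 2 gives

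$$
D(q)\le M+B(\eta)\,q(U=1,\ A>M).
$$

From (9), we also have $ue^{\eta(1-v)}\le q(U=1,\ A\le M)+e^{-M}v$. Combining the two bounds,

$$
(1+e^{-M})v\ge ue^{\eta(1-v)}+\frac{D(q)-M}{B(\eta)}. \tag{10}
$$

**Step 4: The guarantee.** Put $\eta_1=\log(2v_*/u)$. By (R), $\eta_1v_*\to0$. At tilt $\eta_1$ the pass rate exceeds $v_*$, since $v\le v_*$ and (9) would give $v\ge(2-o(1))v_*$. If this tilt is feasible, we are done.

Otherwise choose $\eta<\eta_1$ with $D(q)=K$. We may assume $v\le v_*$, so $\eta v\to0$. Taking $M=\sqrt K$ in (10) gives

$$
(1+o(1))v\ge ue^\eta+K/B(\eta).
$$

In particular $B(\eta)\ge(1-o(1))K/v_*$, which forces $\eta\ge(\frac12-o(1))\log(K/u)$. The arithmetic–geometric mean inequality now gives

$$
v\ge(2-o(1))\sqrt{Ku\eta}\ge(1-o(1))v_*.
$$

**Step 5: The hard instance.** At the root, a branch of rational probability $u'\ge u$, with $u'\sim u$, passes with certainty. The other branch enters a $\kappa$-chain of length $m$ that ends in a pass. Choose

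$$
\kappa\sim\frac1{\log(1/u)},\qquad \theta:=m\kappa\sim\sqrt{\frac{2K}{u\log(K/u)}}.
$$

By Lemma 1, a feasible decoder passes through the chain with probability at most

$$
(1+o(1))K/\theta=(\tfrac12+o(1))v_*=o(1). \tag{11}
$$

Let $X_r$ be the value of $X$ with $r$ chain steps remaining, and put $\delta=e^\kappa-1$. Then $X_0=\eta$ and $X_{r+1}=X_r/(1+\delta e^{-X_r})$. Hence

$$
e^{X_r}-e^{X_{r+1}}\le e^{X_r}(X_r-X_{r+1})\le\eta\delta,
$$

so $e^{X_m}\ge e^\eta-\eta m\delta$.

Let $\eta_0>1$ solve $e^{\eta_0}/\eta_0=(1+\kappa)m\delta$. Then $e^{\eta_0}\sim\theta\log\theta$.

Suppose $\eta\ge\eta_0$. Then $e^{X_m}\ge\kappa e^\eta/2$. The odds of entering the chain are at least $(1-u')\kappa/(2u')\to\infty$. The probability of completing it is $X_m/\eta\ge1-\log(2/\kappa)/\eta_0\to1$. This contradicts (11) if $q$ is feasible.

Every feasible tilt is therefore below $\eta_0$. The normalizer at the root is at least one, so the certain branch is taken with probability at most

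$$
u'e^{\eta_0}\sim u\theta\log\theta\sim v_*/2.
$$

Adding (11) completes the proof. ∎

## F Proof of Theorem 5

**The guarantee.** Set every $\eta_{il}$ equal to $\eta$. Then $q_i$ is the tilt of $q_{i-1}$ by $\eta S_{q_{i-1}}$. Apply Theorem 1 and (4) with $q_{i-1}$ as the base model. After $j$ rounds, the odds of passing are at least $(1+\eta)^ju$, and $q_j(x)\le p(x)e^{j\eta U(x)}$. In particular, $D(q_j)\le j\eta u_{q_j}$.

Put

$$
\eta_*=\Bigl(\frac{K}{ju}\Bigr)^{1/(j+1)},\qquad z=u\eta_*^j=\frac{K}{j\eta_*}\ge\frac{v_j}{j}.
$$

If $\eta_*$ gives a feasible $q_j$, its pass rate is at least $z/(1+z)$. Otherwise some $\eta<\eta_*$ gives $D(q_j)=K$, and its pass rate is at least $K/(j\eta)\ge z$.

**The hard instance.** We may assume $v_j<1/50$. Then $u\le v_j<1/50$, so $K>3$. Choose $\theta$ with $\epsilon=e^{-\theta}$ rational and

$$
\frac{K}{20v_j}\le\theta\le\frac{K}{18v_j}.
$$

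Thus $\theta\ge2.5K$ and $u(18\theta)^j\le v_j$. Choose $m$ with $2u\le2^{-m}<4u$. The tree has three parts.

1. At the root, a shortcut of probability $\epsilon$ passes. The other branch enters a $(\log2)$-chain of length $m$.
2. A path that survives the chain reaches a last token, which passes with probability $1/2$.
3. A path that dies gets two successive rescue tokens. Each passes with probability $\epsilon$. If both attempts miss, the path fails.

Then $u_p\ge2^{-m-1}\ge u$. The event of a shortcut or a successful rescue has base probability at most $3\epsilon$. By Lemma 1, its probability under a feasible $q_j$ is at most

$$
\frac{K+\log2}{\theta-\log3}\le\frac{2K}{\theta}\le40v_j<0.8. \tag{12}
$$

It remains to bound survival in the chain. The second rescue makes a strongly tilted policy safer after dying than after surviving. Scores fitted to such a policy then point the wrong way.

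**Step 1: Which scores favor survival.** Under $q_i$, define three failure probabilities:

- $g_i$, after surviving the chain;
- $d_i$, just after dying;
- $f_i$, after the first rescue has missed.

Put $b_i=d_i-g_i$, so that $b_i\le f_i$. Let $s_i(r)$ be the probability under $q_i$ of surviving the last $r$ chain steps. At a live node with $r$ steps remaining, the failure probability is $d_i-b_is_i(r)$. Thus the score $S_{q_i}$ favors this node over a dead node by $b_is_i(r)$.

Define

$$
Y_i=\sum_{l<i}\eta_{il},\qquad Z_i=\sum_{l<i}\eta_{il}f_l,\qquad Z_i^+=\sum_{l<i}\eta_{il}\max(b_l,0)\le Z_i.
$$

All scores equal $U$ at the leaves. Since $\epsilon\le1/2$, it follows that

$$
g_i=\frac1{1+e^{Y_i}},\qquad f_i=\frac{1-\epsilon}{1-\epsilon+\epsilon e^{Y_i}}\le e^\theta g_i.
$$

The log-odds of the first rescue are raised by $Z_i$, so it misses with probability at most $e^{\theta-Z_i}$. Hence $d_i\le e^{2\theta-Z_i}g_i$, and

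$$
b_i>0\quad\Longrightarrow\quad Z_i^+\le Z_i<2\theta. \tag{13}
$$

**Step 2: Growth per round.** We claim that

$$
Z_i^+\le3\theta\quad\Longrightarrow\quad s_i(r)\le(18\theta)^i2^{-r}\quad\text{for all }r\le m. \tag{14}
$$

This holds for $i=0$. For $i\ge1$, (13) lets us apply the induction hypothesis to every $l<i$ with $b_l>0$. The other scores contribute nonpositive amounts. So $q_i$ raises the log-odds of the step after which $r$ steps remain by

$$
\sum_{l<i}\eta_{il}b_ls_l(r)\le\Lambda2^{-r},\qquad \Lambda=3\theta(18\theta)^{i-1}.
$$

For $\Lambda\ge1$ we have $\mathrm{Ein}(\Lambda)\le1+\log\Lambda$. Lemma 2 therefore gives $s_i(r)\le2e\Lambda\,2^{-r}\le(18\theta)^i2^{-r}$, proving (14). In particular, every $i\le j$ with $Z_i^+\le3\theta$ satisfies

$$
s_i(m)\le4u(18\theta)^j\le4v_j. \tag{15}
$$

**Step 3: The last round.** Under $q_l$, the failure probability at the start of the chain is $g_l+b_l(1-s_l(m))$. It is always nonnegative. When $b_l>0$, (13) and (15) show that it is at least $(1-4v_j)b_l$.

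Consequently, $q_j$ raises the log-odds of the root shortcut by at least $(1-4v_j)Z_j^+$. If $Z_j^+>3\theta$, this exceeds $2\theta$, and the shortcut has odds at least $e^\theta$. For feasible $q_j$, that contradicts (12).

Thus $Z_j^+\le3\theta$. Equations (12) and (15) give

$$
u_{q_j}\le40v_j+4v_j\le50v_j. \qquad\blacksquare
$$
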